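\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pu}{\pi_{\mathrm u}}
\newcommand{\csrt}{c^{\mathrm{ne}}_{\mathrm{srt}}}
\newcommand{\cprt}{c^{\mathrm{ne}}_{\mathrm{prt}}}
\newcommand{\ccb}{c^{\mathrm{ne}}_{\mathrm{cb}}}
\newcommand{\copt}{c_{\mathrm{opt}}}

\begin{document}
\title{An Elementary Proof of the Capacity Comparison for Distributed Photovoltaic Panel Investment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Davoudi, Qin, and Lin that compares long-term solar investment under three short-term markets. The setting has small risk-neutral investors, identically distributed operation periods, and panels that are profitable at the utility price. The theorem states that a product-differentiated real-time market induces the socially optimal capacity, and that a single-product real-time market induces the least capacity of the three. It also states that a contract-based market over-invests when buyers' solar premiums are small and heterogeneous and the generation density is nearly constant at low output. We express all the capacities through one break-even equation, which can be solved exactly for a constant density and bounded on both sides for a nearly constant one. This replaces the original perturbation analysis, gives explicit constants, and requires no smoothness of the density. For a sufficiently flat density, the same bound proves over-investment at every positive scale of the premiums.
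\end{abstract}

\section{Introduction}

Photovoltaic (PV) panels on distribution networks are mostly bought by households and businesses. If these owners are paid through a local market, added capacity lowers the revenue of each panel, and investment stops when one more panel would only break even. The rules of the short-term market therefore determine how much capacity is built in the long term.

Davoudi, Qin, and Lin~\cite{DQL} made this precise for three market designs. Their main theorem orders the three equilibrium capacities and the social optimum. Its difficult part says that a market in panel contracts over-invests when the premiums that buyers place on solar energy are small and the generation density is nearly constant at low output. The proof in~\cite{DQL} treats the capacities as implicit functions of the premium scale and shows that they are Lipschitz. It then expands the equilibrium equations in two variables, bounds the remainders uniformly over buyers, and compares the first-order coefficients through integration by parts. This raises the following question: \emph{Can the capacities be compared directly from their defining equations, without a perturbation analysis?}

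\subsection{Organization and Contributions}

We answer this question affirmatively. We first recall the investment model (Section~\ref{sec:model}) and the three markets (Section~\ref{sec:markets}). We then characterize and compare the capacities (Section~\ref{sec:cap}), and give two extensions that the main proof does not use (Section~\ref{sec:ext}). Appendix~\ref{app:main} proves the theorem from the model itself, without using any result of~\cite{DQL}.

The contributions are as follows.
\begin{enumerate}[(a)]
\item We observe that the two real-time markets, the planner, and each contract buyer solve the same scalar equation with different inputs. This gives the general and zero-premium cases of the theorem at once.
\item For a nearly constant density, we bound the solution of that equation between two explicit square roots. Over-investment for small premiums follows, with explicit constants. No implicit function theorem and no derivative of a density or an equilibrium is needed.
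\item We show that over-investment holds at every positive premium scale if the density is sufficiently flat. For a continuously differentiable density and small premiums, we also show that the density may vary by a factor of two on the relevant range, whatever the premium distribution allowed by the model.
\end{enumerate}

\subsection{Related Literature}

Work on solar investment includes the sizing problem of a single prosumer~\cite{ELABA} and equilibrium investment under sharing markets~\cite{HA}. On the market side, the terminology of panel rental comes from~\cite{JLH}. The principle that competitive scarcity prices support efficient capacity goes back at least to the theory of peak-load pricing~\cite{Boiteux}, and our argument for $\cprt=\copt$ is an instance of it.

The closest work is~\cite{DQL}, which contains the only earlier proof of the theorem that we know. The model, the equilibrium equations, the flatness hypothesis, and the theorem are due to its authors. They also replace the density by its constant bounds and finish by comparing two averages of the premiums. They apply these steps to first-order coefficients, whereas we apply them to the exact equations, which makes the expansions unnecessary. The inequality between the two averages is a case of Chebyshev's integral inequality~\cite{HLP}, and we include its one-line proof.

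\section{Investment Model}\label{sec:model}

We use the baseline model of~\cite{DQL}. In each operation period, a unit of panel capacity produces a random amount $G$ of energy. The density $f_G$ is positive on $(0,\overline g)$ and vanishes outside $[0,\overline g]$, where $\overline g<\infty$. A utility sells energy at the price $\pu>0$.

A unit of capacity costs $\pi_0>0$. A factor $\widetilde T>0$ converts expected revenue per period into lifetime present value, so $k:=\pi_0/\widetilde T$ is the cost per period. Panels are assumed to be profitable at the utility price:
\begin{equation}\label{eq:profitable}
k<\pu\,\E[G].
\end{equation}

Investors are infinitesimal and risk neutral. Each prefers to invest if the revenue per unit of capacity exceeds its cost, and prefers to stay out if it falls short. As in~\cite{DQL}, the pool of investors is not exhausted, so a Nash equilibrium (NE) with positive capacity is described by zero profit.

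\begin{definition}[NE capacity]\label{def:ne}
An aggregate capacity $c>0$ is an NE capacity of a market if, at a competitive equilibrium of that market, the sellers' expected revenue per period equals $kc$.
\end{definition}

\section{Short-Term Market Mechanisms}\label{sec:markets}

\subsection{Common Model Elements}

A unit mass of identical sellers owns the capacity $c$. A unit mass of buyers each has load $L>0$ and buys any unserved load from the utility. A \emph{competitive equilibrium} (CE) consists of a nonnegative price and individually optimal quantities at which total sales equal total purchases.

Each buyer places an extra value, the \emph{solar premium}, on a unit of load served by solar energy. The premiums are $\epsilon\ge0$ times baseline values whose distribution function $F_{\widetilde V}$ increases continuously and strictly from $0$ to $1$ on $[0,\overline v]$, with $\overline v>0$. Put $\overline F:=1-F_{\widetilde V}$ and $u:=\overline F^{-1}$. After ranking the buyers, buyer $p\in[0,1]$ has premium $\epsilon u(p)$, and $u$ decreases continuously and strictly from $\overline v$ to $0$. The case in which all premiums vanish is covered by $\epsilon=0$.

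\subsection{Real-Time Markets}

In the \emph{product-differentiated real-time market} (\texttt{prt}), solar energy is traded after $G$ is observed. At price $\pi$, a seller chooses $q\in[0,cG]$ and earns $\pi q$. A buyer with premium $v$ chooses $q\in[0,L]$ and obtains
\begin{equation}\label{eq:rt}
(v-\pi)q-\pu(L-q).
\end{equation}
The \emph{single-product real-time market} (\texttt{srt}) does not distinguish solar from utility energy. It is the same market with $v=0$ in~\eqref{eq:rt}.

\subsection{Contract-Based Market}

In the \emph{contract-based market} (\texttt{cb}), capacity is rented before $G$ is observed. At price $\pi$, a seller chooses $q\in[0,c]$ and earns $\pi q$. A buyer with premium $v$ chooses $q\ge0$ and obtains
\begin{equation}\label{eq:cb}
v\,\E\min\{qG,L\}-\pi q-\pu\,\E(L-qG)_+,
\end{equation}
where $(z)_+:=\max\{z,0\}$.

\section{Equilibrium Panel Capacities}\label{sec:cap}

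We write $\csrt$, $\cprt$, and $\ccb$ for the NE capacities of the three markets.

\subsection{Benchmark: Socially Optimal Investment}

Let $v^\star(c,G)$ be the maximum of $\int_S\epsilon u(p)\dd p$ over sets $S$ of buyers of measure at most $\min\{cG/L,1\}$. The socially optimal capacity $\copt$ maximizes
\begin{equation}\label{eq:welfare}
\widetilde T\,\E\big[Lv^\star(c,G)-\pu(L-cG)_+\big]-\pi_0c
\end{equation}
over $c\ge0$.

\subsection{A Common Break-Even Equation}

A \emph{profile} is a continuous non-increasing function $h:[0,1]\to[0,\infty)$. For a profile $h$, let $P_h(s):=\pu+h(s)$ for $0\le s\le1$ and $P_h(s):=0$ for $s>1$. For $c\ge0$, define
\begin{align}
R_h(c)&:=\E\big[G\,P_h(cG/L)\big],\label{eq:R}\\
W_h(c)&:=L\,\E\int_0^{cG/L}P_h(s)\dd s-kc.\label{eq:W}
\end{align}
If $P_h$ is read as an inverse demand curve, then $R_h$ is revenue per unit of capacity and $W_h$ is surplus net of cost.

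\begin{lemma}[Break-even capacity]\label{lem:root}
For every profile $h$, the equation $R_h(c)=k$ has a unique solution $C[h]$. This solution exceeds $L/\overline g$ and is the unique maximizer of $W_h$. If $h_1\le h_2$, then $C[h_1]\le C[h_2]$.
\end{lemma}

For a number $v\ge0$, let $d(v)$ denote $C[h]$ for the constant profile $h\equiv v$, and put $c_0:=d(0)$.

\begin{lemma}[NE and optimal capacities]\label{lem:cap}
For every $\epsilon\ge0$, the four capacities exist, are unique, and are given by
\begin{equation}\label{eq:four}
\begin{gathered}
\csrt=c_0,\qquad \cprt=\copt=C[\epsilon u],\\
\ccb=\int_0^1 d\big(\epsilon u(p)\big)\dd p.
\end{gathered}
\end{equation}
\end{lemma}

\subsection{Analytical Comparison of Equilibrium Capacities}

The flatness hypothesis of~\cite{DQL} is that, for some $r_0>0$ and $0<\delta<1$,
\begin{equation}\label{eq:flat}
(1-\delta)r_0\le f_G(g)\le(1+\delta)r_0,\quad 0\le g\le L/c_0.
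\end{equation}
Set $\kappa:=(1+\delta)/(1-\delta)$. The next lemma is the key step.

\begin{lemma}[Two-sided capacity bound]\label{lem:bound}
Assume~\eqref{eq:flat}. For every profile $h$, with $\langle h\rangle:=2\int_0^1p\,h(p)\dd p$,
\begin{equation}\label{eq:bound}
c_0\sqrt{1+\frac{\langle h\rangle}{\kappa\pu}}\;\le\;C[h]\;\le\;c_0\sqrt{1+\frac{\kappa\langle h\rangle}{\pu}}.
\end{equation}
\end{lemma}

The comparison now depends on two averages of the baseline premiums,
\begin{equation}
a:=\int_0^1u(p)\dd p,\qquad b:=2\int_0^1p\,u(p)\dd p>0.
\end{equation}
Since $u$ is strictly decreasing,
\begin{equation}\label{eq:cheb}
a-b=\int_0^1(1-2p)\big(u(p)-u(\tfrac12)\big)\dd p>0.
\end{equation}
Hence $\kappa^2<a/b$ for all sufficiently small $\delta$. We can now state Theorem~1 of~\cite{DQL} with explicit constants.

\begin{theorem}[Comparison of NE capacities]\label{thm:main}
In the model of Sections~\ref{sec:model} and~\ref{sec:markets}, the following statements hold.
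\begin{enumerate}
\item \emph{General case}: For every $\epsilon\ge0$,
\[
\csrt\le\cprt=\copt\quad\text{and}\quad\csrt\le\ccb.
\]
\item \emph{Small solar premium}: Suppose that~\eqref{eq:flat} holds with $\delta$ small enough that $\kappa^2<a/b$. Then, for every $\epsilon\ge0$,
\begin{equation}\label{eq:gap}
\ccb-\cprt\ge\beta\epsilon-\frac{c_0\overline v^2}{8\pu^2}\,\epsilon^2,
\end{equation}
where
\[
\beta:=\frac{c_0}{2\pu}\Big(\frac a\kappa-\kappa b\Big)>0.
\]
In particular, $\csrt\le\cprt=\copt<\ccb$ for all sufficiently small $\epsilon>0$.
\item \emph{No solar premium}: If $\epsilon=0$, then
\[
\csrt=\cprt=\copt=\ccb.
\]
\end{enumerate}
\end{theorem}

The two averages explain the over-investment. In the contract-based market, each buyer sizes a contract using their own premium, so investment responds to the population mean $a$. In the product-differentiated market, the marginal buyer sets the price. More energy is sold in sunnier periods, when that buyer has a lower premium, so investment responds to the smaller output-weighted mean $b$.

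\section{Extensions}\label{sec:ext}

\subsection{Large Solar Premiums}

Over-investment is proved in~\cite{DQL} for small $\epsilon$ and observed numerically for larger values. Lemma~\ref{lem:bound} places no restriction on the size of the profile, so it also applies to large premiums.

\begin{proposition}[Over-investment at every premium scale]\label{prop:all}
Let $a_*:=\big(\int_0^1\sqrt{u(p)}\dd p\big)^2$. Then $a_*>b$. If~\eqref{eq:flat} holds with $\delta$ small enough that $\kappa^2<a_*/b$, then $\ccb>\copt$ for every $\epsilon>0$.
\end{proposition}

This result does not cover the calibrated example in~\cite{DQL}, which has heterogeneous periods and does not satisfy the flatness condition.

\subsection{Less Flat Densities}

The theorem in~\cite{DQL} asks only that $\delta$ be sufficiently small. The choice made in its proof amounts to $\kappa\le(1+a/b)/2$, which is somewhat more generous than $\kappa^2<a/b$. Under the smoothness assumed there, the break-even equation gives a range larger than both. It also gives a threshold that is independent of the premium distribution.

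\begin{proposition}[Wider range of $\delta$]\label{prop:wide}
Suppose that $f_G$ is continuously differentiable on $(0,\overline g)$, and that~\eqref{eq:flat} holds with $\kappa<a/b$ or with $\delta\le1/3$. Then there is a constant $\beta'>0$ such that $\ccb-\cprt\ge\beta'\epsilon-O(\epsilon^2)$ as $\epsilon\downarrow0$.
\end{proposition}

\section{Concluding Remarks}

The capacity comparison of~\cite{DQL} follows from one break-even equation and, when the generation density is nearly constant at low output, one two-sided bound on its solution. For a sufficiently flat density, this bound also removes the restriction to small premiums. We have treated only the baseline model. The extensions in~\cite{DQL} to heterogeneous operation periods and risk-averse investors are not reproved here.

\begin{thebibliography}{9}
\bibitem{DQL} M. Davoudi, J. Qin, and X. Lin, ``Market-driven equilibria for distributed photovoltaic panel investment,'' arXiv:2509.07203, 2025.
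\bibitem{ELABA} N. Engelman Lado, A. Alahmed, A. Botterud, and S. Amin, ``Optimal solar investment and operation under asymmetric net metering,'' arXiv:2602.02284, 2026.
\bibitem{HA} R. Henriquez-Auba \emph{et al.}, ``Sharing economy and optimal investment decisions for distributed solar generation,'' \emph{Applied Energy}, vol.~294, 2021.
\bibitem{JLH} P. Ju, X. Lin, and J. Huang, ``Distribution-level markets under high renewable energy penetration,'' in \emph{Proc. ACM e-Energy}, 2022.
\bibitem{Boiteux} M. Boiteux, ``Peak-load pricing,'' \emph{Journal of Business}, vol.~33, no.~2, pp.~157--179, 1960.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952.
\end{thebibliography}

\appendices

\section{Proofs for Section~\ref{sec:cap}}\label{app:main}

\subsection{Proofs of Lemmas~\ref{lem:root} and~\ref{lem:cap}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:root}]
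Since $G$ is bounded and has no atoms, $R_h$ is continuous by dominated convergence. For $c\le L/\overline g$, we have $R_h(c)\ge\pu\E[G]>k$. Also, $R_h(c)\le(\pu+h(0))L/c\to0$ as $c\to\infty$.

For $L/\overline g\le c<c'$, the integrand in~\eqref{eq:R} is no larger at $c'$ than at $c$. It is strictly smaller on the event $L/c'<G\le L/c$, which has positive probability. Thus $R_h-k$ has exactly one zero $C[h]>L/\overline g$, and is positive before it and negative after it.

Substituting $s=xG/L$ in~\eqref{eq:W} and exchanging the integral and the expectation gives
\[
W_h(c)=\int_0^c\big(R_h(x)-k\big)\dd x,
\]
so $C[h]$ is the unique maximizer. Finally, $h_1\le h_2$ implies $R_{h_1}\le R_{h_2}$, and hence $C[h_1]\le C[h_2]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cap}]
\emph{Real-time markets:} Take $h=0$ for \texttt{srt} and $h=\epsilon u$ for \texttt{prt}, and put $s=cG/L$. By~\eqref{eq:rt}, buyer $p$ demands $L$ at prices below $\pu+h(p)$, demands nothing at higher prices, and is indifferent at equality.

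If $0<s<1$, the price $\pu+h(s)$ clears the market, with the buyers $p\le s$ served. By continuity of $h$, a higher price gives excess supply and a lower price gives excess demand. If $s>1$, the price $0$ clears the market and every positive price gives excess supply. The CE price is therefore $P_h(s)$ almost surely, and the expected revenue is $cR_h(c)$. Zero profit means $c=C[h]$.

\emph{Contract-based market:} Sellers earn $\pi c$, so zero profit means $\pi=k$. At this price, the payoff~\eqref{eq:cb} equals
\[
(\pu+v)\,\E\min\{qG,L\}-kq-\pu L=W_h(q)-\pu L
\]
with $h\equiv v$. By Lemma~\ref{lem:root}, the buyer rents exactly $d(v)$. Since $d$ is non-decreasing, total demand $\int_0^1d(\epsilon u(p))\dd p$ is well defined and finite. The market clears at price $k$ exactly when $c$ equals this demand.

\emph{Social optimum:} Since $u$ is nonnegative and decreasing, an optimal set of buyers is $S=[0,\min\{cG/L,1\}]$. Using $(L-cG)_+=L-\min\{cG,L\}$, the objective~\eqref{eq:welfare} becomes $\widetilde T\,(W_{\epsilon u}(c)-\pu L)$. Its unique maximizer is $C[\epsilon u]$.
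\end{IEEEproof}

\subsection{Proofs of Lemma~\ref{lem:bound} and Theorem~\ref{thm:main}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bound}]
Let $c=C[h]$, so that $c\ge c_0$. The equality $R_0(c_0)=R_h(c)$ reads
\begin{equation}\label{eq:key}
\pu\int_{L/c}^{L/c_0}g\,f_G(g)\dd g=\int_0^{L/c}h\Big(\frac{cg}{L}\Big)\,g\,f_G(g)\dd g.
\end{equation}
With $f_G$ replaced by $1$, the two sides would be
\[
\frac{L^2}{2c^2}\cdot\pu\Big(\frac{c^2}{c_0^2}-1\Big)
\qquad\text{and}\qquad
\frac{L^2}{2c^2}\cdot\langle h\rangle.
\]
Both integrands in~\eqref{eq:key} are nonnegative, and both ranges lie in $[0,L/c_0]$. By~\eqref{eq:flat}, each side is therefore between $(1-\delta)r_0$ and $(1+\delta)r_0$ times the corresponding value above. Hence
\[
\frac{\langle h\rangle}{\kappa}\le\pu\Big(\frac{c^2}{c_0^2}-1\Big)\le\kappa\langle h\rangle,
\]
which is~\eqref{eq:bound}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
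\emph{General case and no solar premium:} By Lemma~\ref{lem:root}, $C[\epsilon u]\ge c_0$ and $d(\epsilon u(p))\ge c_0$, with equality when $\epsilon=0$. Both cases follow from~\eqref{eq:four}.

\emph{Small solar premium:} Apply the upper bound in~\eqref{eq:bound} to $h=\epsilon u$, for which $\langle h\rangle=\epsilon b$. Apply the lower bound to each constant profile $h\equiv v$, for which $\langle h\rangle=v$. By~\eqref{eq:four},
\begin{align}
\cprt&\le c_0\sqrt{1+\kappa\epsilon b/\pu},\label{eq:up}\\
\ccb&\ge c_0\int_0^1\sqrt{1+\epsilon u(p)/(\kappa\pu)}\dd p.\label{eq:low}
\end{align}
For $x\ge0$, we have $1+x/2-x^2/8\le\sqrt{1+x}\le1+x/2$. Since $u\le\overline v$ and $\kappa\ge1$, it follows that
\[
\ccb-\cprt\ge c_0\Big(\frac{a\epsilon}{2\kappa\pu}-\frac{\overline v^2\epsilon^2}{8\pu^2}-\frac{\kappa b\epsilon}{2\pu}\Big).
\]
This is~\eqref{eq:gap}, and $\beta>0$ because $\kappa^2<a/b$.
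\end{IEEEproof}

\section{Proofs for Section~\ref{sec:ext}}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:all}]
The bound $a_*>b$ is a classical inequality for decreasing functions. Indeed, since $u$ is strictly decreasing,
\[
a_*=2\int_0^1\!\!\int_0^p\sqrt{u(p)u(s)}\dd s\dd p>2\int_0^1p\,u(p)\dd p=b.
\]
For $t\ge0$, the function $x\mapsto\sqrt{1+tx^2}$ is convex. Jensen's inequality, applied to~\eqref{eq:low} with $x=\sqrt{u(p)}$, gives
\[
\ccb\ge c_0\sqrt{1+\epsilon a_*/(\kappa\pu)}.
\]
If $\epsilon>0$ and $\kappa^2<a_*/b$, this exceeds the bound~\eqref{eq:up} on $\cprt=\copt$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:wide}]
Let $\mu(c):=\int_0^{L/c}g f_G(g)\dd g$. The function $d$ is the inverse of $c\mapsto k/\mu(c)-\pu$ on $[c_0,\infty)$. Since $L/c_0\in(0,\overline g)$, this map is twice continuously differentiable near $c_0$, with positive derivative. Thus
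\begin{equation}\label{eq:dexp}
d(v)=c_0+d'(0)\,v+O(v^2),\qquad d'(0)>0.
\end{equation}

Put $c=\cprt$, and let $Z$ have density proportional to $p\,f_G(Lp/c)$ on $[0,1]$. Then $k=R_{\epsilon u}(c)=(\pu+\epsilon\,\E[u(Z)])\,\mu(c)$, so $c=d(\epsilon\,\E[u(Z)])$. Since $c\ge c_0$, we may use the upper bound in~\eqref{eq:flat} on $[0,p]$ and the lower bound on $[p,1]$ to get
\[
\mathbb P(Z\le p)\le\Phi(p):=\frac{\kappa p^2}{\kappa p^2+1-p^2}.
\]
Therefore,
\[
\E[u(Z)]=\int_0^{\overline v}\mathbb P\big(Z\le\overline F(v)\big)\dd v\le b':=\int_0^{\overline v}\Phi\big(\overline F(v)\big)\dd v,
\]
where $b'$ does not depend on $\epsilon$. The same formula for the distribution functions $p$ and $p^2$ gives $a=\int_0^{\overline v}\overline F(v)\dd v$ and $b=\int_0^{\overline v}\overline F(v)^2\dd v$.

If $\kappa<a/b$, then $\Phi(p)\le\kappa p^2$ gives $b'\le\kappa b<a$. If $\delta\le1/3$, then $\kappa\le2$, so $\Phi(p)\le2p^2/(1+p^2)<p$ on $(0,1)$, and again $b'<a$. By monotonicity of $d$ and~\eqref{eq:dexp},
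\begin{align*}
\ccb-\cprt&\ge\int_0^1d\big(\epsilon u(p)\big)\dd p-d(\epsilon b')\\
&=d'(0)(a-b')\,\epsilon+O(\epsilon^2).
\end{align*}
The claim follows with $\beta'=d'(0)(a-b')>0$.
\end{IEEEproof}

\end{document}
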